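# The Price of Local Risk Constraints in Chance Constrained Exploration of a Gaussian Process

Claude

*Autonomous unpublished manuscript*

## Abstract

The Vulcan planner of Ayton and Williams replaces the chance constraint of a Markov decision process by a constraint that is checked on each history separately. This permits tree search, at a cost in reward that has been assessed experimentally. We determine the least worst case cost of this approach in its motivating application, the exploration of a Gaussian process. We assume known immediate risks, a nonnegative prior mean, and the option to stop at any time. A local constraint may use one history, the prior and a random seed, and it must guarantee the risk bound in every such problem. For a constant risk bound $\delta\to0$, every local constraint loses a factor of at least $(4\sqrt\pi/3-o(1))\ln^{3/2}(1/\delta)$ in reward on some problem. We give a randomized constraint that matches this factor, including its leading constant, for all kernels and horizons. For a continuous nondecreasing risk bounding function $\Delta$ with supremum $\delta$, the optimal factor is multiplied by $\delta/\Delta(0)$, and it is infinite if $\Delta(0)=0$. Taking the best of $m$ constraints replaces the order $\ln^{3/2}(1/\delta)$ by $\ln^{1/2}(1/\delta)+\ln^{3/2}(1/\delta)/m$. If negative prior means are allowed, the optimal factor is exactly $1/\Delta(0)$.

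## 1. Introduction

A chance constrained Markov decision process (CCMDP) asks for a policy of high expected reward whose probability of failure is small. The constraint ties the branches of a policy together, since risk spent after one observation is unavailable after another. Ayton and Williams (2018) remove this coupling. They give a condition on single histories which, when it holds throughout a policy, implies the chance constraint. It also applies when the permitted risk is a concave function of the expected reward. Their planner, Vulcan, searches over the histories that meet the condition, and on their bandit benchmarks it loses a few percent of the optimal reward.

In the worst case that condition loses everything, because it forbids a dangerous route even when the route would be taken very rarely. A better condition might avoid this. It could admit a dangerous route with small probability, or after unusually promising observations. We therefore ask how much reward the best possible local constraint can guarantee.

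In this paper we answer the question for a vehicle that collects samples of a Gaussian process (GP) with nonnegative prior mean, knows the risk of each move, and may stop at any time. Under a small constant risk bound $\delta$, the optimal loss is a factor of

$$\left(\frac{4\sqrt\pi}{3}+o(1)\right)\ln^{3/2}\frac1\delta .$$

The lower bound covers every constraint that sees one history, the prior and a random seed, and that is valid for all problems of this kind. It needs only a squared exponential kernel in the plane. The upper bound is attained by comparing the risk of a route with a randomly drawn threshold, so its probability of failure includes the draw of the threshold. It does not depend on the kernel, the horizon or the number of routes. We also determine how the answer changes with a risk bounding function, with several constraints to choose from, and with negative prior means.

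## 2. Motivating Scenario

Suppose that a vehicle surveys $k$ distant sites in open water and obtains independent standard normal readings $\xi_1,\dots,\xi_k$. It may then enter a passage, where it is lost with probability $b>2\delta$. Beyond the passage lies a site whose predicted value is proportional to one reading, $\xi_i$.

The optimal policy enters when $\xi_i$ is in the top $\delta/b$ of its distribution. For $\delta=0.01$ and $b=0.5$, the mean of $\xi_i$ on this event is about $2.42$. In general it grows like $\sqrt{2\ln(b/\delta)}$.

A local constraint cannot permit this policy. From a single history it cannot tell whether there is one passage or $k$ of them, one for each reading. In the second case some reading is almost certain to be exceptional, and the vehicle would almost always be allowed to take the risk. Permission must therefore be rare, and nearly independent of a typical reading. Each permission is then worth only $\mathbb E[\xi_i^+]\approx0.40$.

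The constraint also cannot tell which other values of $b$ are on offer, so it must divide its budget among all scales between $\delta$ and $1$. The two effects multiply, which suggests the exponent $3/2$. We will prove that both are unavoidable and that adaptive exploration creates no larger loss.

## 3. Problem Statement

An *exploration problem* consists of the following.

- A finite tree of routes, of depth $n$. We write $u\le v$ if node $u$ lies on the route from the root $o$ to node $v$, and $|v|$ for the depth of $v$.
- For each node $v\ne o$, a site $x_v$, an immediate risk $r_v\in[0,1)$ and a weight $w_v\ge0$.
- A Gaussian process $X$ with known mean function and kernel. Unless stated otherwise, the mean is nonnegative.

At each node the vehicle may stop or move to a child $v$. The move fails with probability $r_v$, independently of everything else, and failure ends the mission. Otherwise the vehicle observes $X(x_v)$ and earns $w_vX(x_v)$. The weights can express discounting, or that only first visits are rewarded. This is the GP domain of Ayton and Williams with general routes and with a stop action, as in their bandit domain. They discretize the samples by quadrature, which we treat in section 7.3.

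A policy $\pi$ chooses moves from past samples. It may use private randomness, and it sees a uniform random seed $\omega\in[0,1]$ drawn before the mission. Let $T$ be the random node at which it stops if no move fails. Define

$$y_v=1-\prod_{o<u\le v}(1-r_u),\qquad G_v=\sum_{o<u\le v}(1-y_u)\,w_uX(x_u).$$

We call $y_v$ the *route risk*. The execution risk and expected reward of $\pi$ are

$$er(\pi)=\mathbb E[y_T],\qquad R(\pi)=\mathbb E[G_T].$$

A *risk bounding function* is a continuous nondecreasing function $\Delta:[0,\infty)\to[0,1]$ that is not identically zero. We set $\Delta(x)=\Delta(0)$ for $x<0$. Concavity will not be needed. Throughout,

$$\delta_0=\Delta(0),\qquad \delta=\sup_x\Delta(x),\qquad L=\ln(1/\delta).$$

A policy is *feasible* if $er(\pi)\le\Delta(R(\pi))$, and $\mathrm{OPT}$ is the supremum of the rewards of feasible policies.

The *history* $h_v$ lists the sites, immediate risks, weights and samples on the route to $v$. A *local constraint* is a measurable rule that accepts or rejects a completed history. It may also use $\omega$, $\Delta$, $n$, the mean function and the kernel, but no other information about the tree. A policy is *admissible* if $h_T$ is accepted with probability one. The constraint is *sound* if, in every exploration problem, every admissible policy is feasible.

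In this notation Vulcan's constraint is $y_T/(1-y_T)\le\Delta(f(h_T))$. It is local for both of the functions $f$ that its authors propose, the realized reward and the sum of one step expected rewards. Their theorem also allows an $f$ computed from the entire tree. Such an $f$ falls outside our definition, except when $\Delta$ is constant and $f$ plays no role.

A list of $m$ sound local constraints has *price at most $C$* if every exploration problem has a policy that is admissible for one of them and earns at least $\mathrm{OPT}/C$. The case $m>1$ describes a planner that tries several constraints and, before the seed is drawn, keeps the best. We seek $P_m(\Delta)$, the infimum of the price over all such lists.

## 4. Overview of Approach

Our main result is the following.

**Theorem 1.** *If $\delta_0=0$, then $P_m(\Delta)=\infty$ for every $m$. Otherwise*

$$(1-o(1))\max\left\{\frac{2L}{3m},1\right\}\ \le\ \frac{P_m(\Delta)}{2\sqrt{\pi L}\;\delta/\delta_0}\ \le\ (1+o(1))\left(\frac{2L}{3m}+1\right),$$

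*where the $o(1)$ terms depend only on $\delta$ and vanish as $\delta\to0$. In particular,*

$$P_1(\Delta)=\left(\frac{4\sqrt\pi}{3}+o(1)\right)\frac{\delta}{\delta_0}\,L^{3/2}.$$

The constraints that attain the upper bound never look at the reward. To first order, then, the worst case is not improved by letting the permitted risk depend on the reward of the history. The polylogarithmic dependence on $\delta$ does rely on the sign of the prior mean.

**Theorem 2.** *If exploration problems may have arbitrary prior means, then $P_m(\Delta)=1/\delta_0$ for every $m$.*

The lower bounds use the fact that admissible policies can be spliced. From good policies for many problems with one route each, we build a single admissible policy for the problem that contains all of the routes. It takes a large risk and earns almost nothing, so soundness limits how often the original policies can take risks.

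For the upper bound, we cut an arbitrary policy into stages according to its route risk. A late stage is entered rarely, and it may be profitable only because the earlier samples were unusual. We couple those samples, one step at a time, with ordinary samples. The coupling gives a policy that needs no unusual samples, and the difference in reward is controlled by the value of a single decision to continue or stop.

After reviewing related work, we prove the lower bounds in section 6 and the upper bounds in section 7.

## 5. Related Work

### 5.1 Constraints on Individual Histories

The closest works are Ayton and Williams (2018) and Ayton, Williams and Camilli (2019), the second of which combines tree search with replanning for GP exploration. Both guarantee the risk bound. We know of no earlier worst case bound on the reward lost by local constraints in this setting.

McMahan (2024) gives approximation schemes for deterministic policies under either an expectation constraint or an almost sure constraint. These algorithms read an explicit model and compete with the optimum under the same constraint. Our question compares the optima under different constraints.

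In probabilistic shielding, Heck et al. (2026) show that a shield cannot always guarantee safety while permitting every safe policy. That is a qualitative relative of our lower bound. A local constraint needs to permit only one good policy, and we quantify how good that policy can be.

### 5.2 Random Thresholds

Drawing a threshold at random to hedge against an unknown scale, at a logarithmic cost, is a standard idea in online search (El-Yaniv et al., 2001). Our constraint applies it to risk. The distribution of the threshold is weighted to compensate for the Gaussian tail.

### 5.3 Selection Bias and Transport Inequalities

Russo and Zou (2020) bound the bias caused by selecting on Gaussian data by the square root of the information used. The factor $\sqrt L$ is a bias of this kind.

The stepwise coupling in lemma 3 comes from the proofs of transport inequalities by Marton (1996) and Talagrand (1996). The use of such couplings to compare multistage decision problems is due to Pflug and Pichler (2012) and Backhoff et al. (2017). Their comparisons take a Lipschitz constant as given. We bound the corresponding quantity by the reward attainable at the risk of the route actually taken, which is what yields a multiplicative guarantee with a sharp constant.

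## 6. A Lower Bound for All Local Constraints

### 6.1 Definition of the Hard Problems

Fix $z\ge0$, $\lambda>0$, $\varepsilon\in(0,1)$, and integers $k,k'\ge1$ and $N\ge2$. There are pairs of sites $(p_i,p_i')$ for $i\le k$ and $(q_j,q_j')$ for $j\le k'$. Every sample has variance $4\lambda^2$, and different pairs are independent. The correlation is $1/2$ within $(p_i,p_i')$ and $\varepsilon/2$ within $(q_j,q_j')$. The mean is $-\lambda z$ at each $p_i'$ and zero elsewhere. Theorem 1 uses $z=0$.

Write $X(p_i)=2\lambda\xi_i$ and $X(q_j)=2\lambda\eta_j$, so that the $\xi_i$ and $\eta_j$ are independent standard normal variables. Given these, the predicted values at $p_i'$ and $q_j'$ are $\lambda(\xi_i-z)$ and $\lambda\varepsilon\eta_j$.

For $b\in\{1/N,\dots,(N-1)/N\}$, the route $\theta=(i,j,b)$ visits

$$p_1,\dots,p_k,\quad q_1,\dots,q_{k'},\quad q_j',\quad p_i' .$$

The move to $q_1$, which we call the *gate*, has immediate risk $b$. All other moves are safe, and all weights are one. The problem $\mathcal M_\theta$ contains only the route $\theta$, so its only decision is when to stop. The problem $\mathcal M_*$ contains all of these routes, merged along common prefixes.

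The first $k+k'$ samples each have conditional mean zero. In all of these problems, therefore,

$$R(\pi)=\lambda\,\mathbb E\Big[(1-b)\big(\varepsilon\eta_j\mathbf 1\{q_j'\text{ is visited}\}+(\xi_i-z)\mathbf 1\{p_i'\text{ is visited}\}\big)\Big],\tag{1}$$

where the indices and visits refer to the route to $T$.

The sites $q_j'$ matter little when $j$ is fixed. When $j$ can be chosen, they let a policy cancel its own reward, and with it the additional risk that $\Delta$ would allow.

### 6.2 Lower Bound and Proof

Let $\xi$ be standard normal, let $e_z=\mathbb E[(\xi-z)^+]$, and define $t_p$ by $\mathbb P[\xi\ge t_p]=p$, with $t_p=-\infty$ for $p\ge1$. Set

$$\Psi(p)=\mathbb E\big[(\xi-z)^+\mathbf 1\{\xi\ge t_p\}\big]\big/e_z .$$

This function is continuous and positive for $p>0$.

**Theorem 3.** *Fix $z\ge0$. Suppose that $m$ local constraints are sound on the problems of section 6.1 and have price at most $C<\infty$ on them. Then*

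$$\Psi(\delta)\le C\delta_0\qquad\text{and}\qquad\int_0^1\Psi(\delta/b)\,db\le mC\delta_0 .$$

The proof rests on a splicing lemma. The *width* of a set of routes is the number of distinct indices $j$ in it.

**Lemma 1.** *Fix a sound constraint, an integer $M\ge1$ and a set $\Theta$ of routes. For each $\theta\in\Theta$, let $\pi_\theta$ be admissible in $\mathcal M_\theta$. Run these policies on the same process $X$ and seed, and let $A_\theta$ be the event that $\pi_\theta$ attempts its gate. There is a random variable $B\in\{0,1/N,\dots,(N-1)/N\}$ such that:*

1. *For every $b>B$, the routes $\theta\in\Theta$ with gate risk $b$ for which $A_\theta$ occurs have width less than $NM$.*
2. $\displaystyle \mathbb E[B]\le\Delta\Big(\lambda\,\mathbb E\Big[\big(\max_{i\le k}\xi_i^++\varepsilon\min_{j\le M}\tilde\eta_j\big)^+\Big]\Big)$, *where the $\tilde\eta_j$ are further independent standard normal variables.*

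*Proof.* Call a set of routes *wide* if its width is at least $NM$. If $\Theta$ is not wide, take $B=0$. Otherwise we define a policy $\pi_*$ for $\mathcal M_*$ that simulates all of the $\pi_\theta$. Let $S_t$ be the set of routes whose policy makes at least $t$ moves when no move fails. Then $S_0=\Theta$, and $S_{t+1}$ is known after $t\le k$ moves.

Suppose that $\pi_*$ has made $t<k$ moves and that $S_t$ is wide. It continues if $S_{t+1}$ is wide. Otherwise it stops and sets $B=0$. In that case $S_t\ne S_{t+1}$, so some $\pi_\theta$ stops at the same point.

Suppose next that it has made $k$ moves, so that $S_k$ is wide. Let $B$ be the largest $b$ for which the routes of $S_{k+1}$ with gate risk $b$ have width at least $M$. If there is no such $b$, then $\pi_*$ stops and sets $B=0$. In that case $S_{k+1}$ is not wide, so again some $\pi_\theta$ stops at the same point. Property 1 holds in every case.

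If $B>0$, then $\pi_*$ selects $M$ routes of $S_{k+1}$ with gate risk $B$ and distinct indices $j$, and attempts that gate. It stops if one of the $M$ selected policies stops before reaching $q_{k'}$. If none does, it follows to the end the selected policy whose $\eta_j$ is smallest.

The completed history of $\pi_*$ always equals that of some $\pi_\theta$. There are finitely many of these policies, and the constraint has the same inputs in $\mathcal M_*$ as in $\mathcal M_\theta$. Hence $\pi_*$ is admissible, and therefore feasible. Its risk is $\mathbb E[B]$.

A visit to $p_i'$ requires a visit to $q_j'$. The integrand in eq. 1 is thus at most $(\max_i\xi_i^++\varepsilon\min_j\eta_j)^+$, with the minimum over the selected indices. These indices were selected independently of $\eta$, which gives property 2. ∎

*Proof of Theorem 3.* Fix $0<\delta'<\delta$, $N$ and $\varepsilon$. In $\mathcal M_\theta$, consider the deterministic policy that completes the route if $\xi_i\ge\max\{z,t_{\delta'/b}\}$ and otherwise stops before the gate. Its risk is at most $\delta'$, and its reward is

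$$\lambda(1-b)\,e_z\Psi(\delta'/b).\tag{2}$$

Choose the remaining parameters in the following order.

- Choose $\lambda$ so that $\Delta$ exceeds $\delta'$ at the reward in eq. 2, for each of the finitely many $b$. These policies are then feasible.
- Choose $k\ge\varepsilon^{-2}$.
- Choose $M$ so that the bound in property 2 is less than $\delta_0+\varepsilon$. This is possible by dominated convergence and the continuity of $\Delta$, since $\min_{j\le M}\tilde\eta_j\to-\infty$.
- Choose $k'\ge NM/\varepsilon$.

Each $\mathcal M_\theta$ has a policy $\pi_\theta$ that is admissible for one of the constraints and earns at least $1/C$ times the reward in eq. 2. By eq. 1 and $\mathbb E[\eta_j^+]\le1$,

$$\frac{e_z\Psi(\delta'/b)}{C}\le\mathbb E\big[(\xi_i-z)^+\mathbf 1_{A_\theta}\big]+\varepsilon .\tag{3}$$

Partition the routes into $\Theta_1,\dots,\Theta_m$ according to the constraint used. Lemma 1 gives variables $B_1,\dots,B_m$ with $\mathbb E[B_l]\le\delta_0+\varepsilon$.

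Fix $b$. For some $l$, the set $I=\{(i,j):(i,j,b)\in\Theta_l\}$ has at least $kk'/m$ elements. We average eq. 3 over $I$ and split the expectation according to whether $B_l\ge b$.

The average of $(\xi_i-z)^+$ over $I$ gives each $i$ a weight of at most $m/k$. It therefore has mean $e_z$ and variance at most $m/k$. The event $B_l\ge b$ thus contributes at most $e_z\mathbb P[B_l\ge b]+\sqrt m\,\varepsilon$. By property 1, the event $B_l<b$ contributes at most

$$\frac{NM}{|I|}\sum_{i\le k}\mathbb E[\xi_i^+]\le m\varepsilon .$$

It follows that for every $b$,

$$\frac{\Psi(\delta'/b)}{C}\le\max_l\mathbb P[B_l\ge b]+\frac{3m\varepsilon}{e_z}.\tag{4}$$

For the first claim, take $b=1-1/N$ and use $\mathbb P[B_l\ge b]\le(\delta_0+\varepsilon)/b$. For the second, sum eq. 4 over $b$ with weight $1/N$, bound the maximum by a sum, and use $\frac1N\sum_b\mathbb P[B_l\ge b]=\mathbb E[B_l]$. In both cases let $\varepsilon\to0$, then $N\to\infty$, and then $\delta'\to\delta$. ∎

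*Proof of the lower bounds in Theorems 1 and 2.* Since $\Psi(\delta)>0$, no finite $C$ is possible when $\delta_0=0$. For $z=0$ and $p\le1/2$ we have $\Psi(p)=e^{-t_p^2/2}$. The standard estimate of the normal tail gives

$$\Psi(p)\sim\sqrt{2\pi}\,p\,t_p\sim2\sqrt\pi\,p\sqrt{\ln(1/p)}\qquad(p\to0).$$

Thus $\Psi(\delta)\sim2\sqrt{\pi L}\,\delta$. Substituting $b=\delta e^x$,

$$\int_0^1\Psi(\delta/b)\,db\ge\delta\int_0^Le^x\Psi(e^{-x})\,dx\sim\frac{4\sqrt\pi}3\,\delta L^{3/2}.$$

These are the two lower bounds of theorem 1. For theorem 2, take $z=\max\{0,t_\delta\}$, for which $\Psi(\delta)=1$. ∎

### 6.3 Selection of Kernel and Horizon

Exact independence is unnecessary. Take the kernel $4\lambda^2\exp(-\lVert x-x'\rVert^2/8)$ in the plane. Place the two sites of each pair at the distance that gives their required correlation, and move different pairs far apart.

With the other parameters fixed, the joint law of the samples converges in total variation to the nonsingular law of section 6.1. Rewards are bounded in absolute value by the sum of $|X(x)|$ over the sites, which has a bounded second moment. All probabilities and expected rewards in the proof therefore change by amounts that vanish uniformly over policies. The spliced policy remains admissible, since that step uses only equality of histories. For a large enough separation, eq. 4 and the bound on $\mathbb E[B_l]$ hold with an additional error $\varepsilon$. Hence the lower bound of theorem 1 holds for zero mean squared exponential processes in the plane, with the amplitude as a free hyperparameter.

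For a constant risk bound and $m=1$, a horizon of $\lceil L^2\rceil+1$ is enough. Take $z=0$, remove the sites $q_j$ and $q_j'$, and put the gate on the move to $p_i'$. The spliced policy now continues while any $\pi_\theta$ continues, and takes the riskiest gate that any of them attempts. Its gate risk $B$ satisfies $\mathbb E[B]\le\delta$, and $A_\theta$ implies $B\ge b$.

The average $Y=\frac1k\sum_i\xi_i^+$ is a $k^{-1/2}$-Lipschitz function of the readings, so Gaussian concentration gives $\mathbb P[Y>e_0+t]\le e^{-kt^2/2}$ (Ledoux, 2001). For $L\ge1$, $k=\lceil L^2\rceil$ and $t=2/\sqrt L$, integrating this tail gives $\mathbb E[(Y-e_0-t)^+]\le\delta^2$. Averaging over $i$ as before,

$$e_0\Psi(\delta/b)/C\le\mathbb E[Y\mathbf 1\{B\ge b\}]\le(e_0+t)\,\mathbb P[B\ge b]+\delta^2 .$$

Summing over $b$ and letting $N\to\infty$ again gives $C\ge(4\sqrt\pi/3-o(1))L^{3/2}$.

## 7. Random Thresholds: A Matching Local Constraint

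### 7.1 Definition of the Constraint

Let $V(b)$ be the largest reward of a policy with $y_T\le b$ almost surely. By backward induction, a deterministic policy attains it. The function $V$ is nonnegative and nondecreasing. For $b\le1/2$, it is the value that Vulcan seeks under the constant bound $b/(1-b)$.

Put $H=55+\sqrt L$ and, for $b\ge0$,

$$\psi(b)=\sqrt{H+\ln\max\{b/\delta,1\}},\qquad F(b)=\frac{\delta\,\psi(b)}{\max\{b,\delta\}} .$$

The function $F$ is continuous, nonincreasing and at most $\sqrt H$. Define

$$Z=\frac1\delta\int_0^1F(b)\,db=\sqrt H+\tfrac23\big((H+L)^{3/2}-H^{3/2}\big),\qquad Z_m=\frac Zm+\sqrt{H+L}.$$

Choose $0=c_0<\dots<c_m=1$ so that $F$ has the same integral over each interval $(c_{l-1},c_l]$. The $l$th constraint uses the seed to draw a threshold $B_l\in[0,c_l]$ with

$$\mathbb P[B_l\ge b]=\frac{\delta_0}{\delta}\cdot\frac{F(\max\{b,c_{l-1}\})}{Z_m}\qquad(0<b\le c_l),\tag{5}$$

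and accepts a history exactly when $y_T\le B_l$. Its best admissible policy earns $\mathbb E[V(B_l)]$.

Some use of the seed is necessary. Consider a constant bound $\delta<1$ and a single move with positive mean and risk above $\delta$, so that $\mathrm{OPT}>0$. A constraint that ignores the seed and admits this move with positive probability also admits making it always. If it is sound, it therefore earns nothing.

### 7.2 Reward Guarantee and Proof

**Theorem 4.** *If $\delta_0>0$, the constraints of eq. 5 are sound and have price at most*

$$\Big(1+O\big(1/\ln(2+L)\big)\Big)\,2\sqrt\pi\,\frac\delta{\delta_0}\,Z_m,$$

*with an absolute implied constant.*

We first rewrite the samples. In this section $\xi_t$ denotes the prediction error of the $t$th sample, divided by its posterior standard deviation. If that deviation is zero, or the vehicle has stopped, $\xi_t$ is a fresh normal draw. Under every policy, $\xi=(\xi_1,\dots,\xi_n)$ has independent coordinates with the standard normal law $\mu$.

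Posterior covariances depend only on the route, and posterior means are affine in the samples. Hence

$$G_v(\xi)=\bar G_v+\langle a_v,\xi\rangle,$$

where $\bar G_v\ge0$ and $a_v$ is a fixed vector supported on the first $|v|$ coordinates. A policy is then a rule that chooses move $t$ from $\xi_{<t}$ and independent randomness. For $u\le v$, let $a_{u,v}$ be $a_v-a_u$ with all coordinates after the first $|u|$ set to zero.

Besides its symmetry, we use two properties of $\mu$.

**(a)** Every law $\nu$ of finite relative entropy has a coupling $Y\sim\nu$, $Y'\sim\mu$ with
$$\mathbb E\big[(Y-\mathbb E[Y'\mid Y])^2\big]\le2\alpha^2\,\mathrm{KL}(\nu\Vert\mu).$$
The coupling is the identity when $\nu=\mu$.

**(b)** Every vector $a$ satisfies $\mathbb E[\langle a,\xi\rangle^+]\ge\beta\lVert a\rVert$.

Talagrand (1996) shows that the quantile coupling satisfies $\mathbb E[(Y-Y')^2]\le2\,\mathrm{KL}(\nu\Vert\mu)$, so (a) holds with $\alpha=1$. Property (b) holds with $\beta=1/\sqrt{2\pi}$. We write $\kappa=\sqrt2\,\alpha/\beta=2\sqrt\pi$.

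The proof of theorem 4 uses three lemmas. Only the first uses the sign of the prior mean directly.

**Lemma 2.** *Every policy with $y_T\le b$ satisfies $|\mathbb E[G_T]|\le V(b)$. Every pair $u\le v$ satisfies $\beta\lVert a_{u,v}\rVert\le V(y_v)$.*

*Proof.* By definition $\mathbb E[G_T]\le V(b)$. Running the same policy on $-\xi$ earns $2\mathbb E[\bar G_T]-\mathbb E[G_T]\ge-\mathbb E[G_T]$, which proves the first claim.

For the second, travel to $u$, continue to $v$ if $\langle a_{u,v},\xi\rangle>0$, and otherwise stop. If $p$ is the probability of continuing, the reward is

$$(1-p)\bar G_u+p\,\bar G_v+\mathbb E[\langle a_{u,v},\xi\rangle^+]\ge\beta\lVert a_{u,v}\rVert.\qquad∎$$

The next lemma bounds the reward of one stage in terms of the risk that it uses.

**Lemma 3.** *Let $0<b_-<b_+$, and suppose that $V(b)\le sb$ for all $b\in(b_-,b_+]$. Consider a policy $\pi$ with $y_T\le b_+$. Let $U$ be the last node of its route with $y_U\le b_-$, and let $D=\mathbb E[y_T\mathbf 1\{T\ne U\}]$. Then*

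$$\mathbb E[G_T-G_U]\le sD\left(\frac{2b_+}{b_-}+\kappa\sqrt{\ln\frac{b_+}D}\right),$$

*where the right side is zero if $D=0$.*

*Proof.* The right side is concave in $D$ on $[0,b_+]$. By conditioning on the policy's randomness and applying Jensen's inequality, we may assume that $T$ is a function of $\xi$. We may also assume $D>0$.

*Change of measure.* Let $\mathcal F_t$ be generated by $\xi_1,\dots,\xi_t$. Immediate risks are known before a move is made, so $\tau=|U|$ is a stopping time and $\{T\ne U\}\in\mathcal F_\tau$. Put

$$\rho=\mathbb E\big[y_T\mathbf 1\{T\ne U\}\mid\mathcal F_\tau\big].$$

Then $\rho\in(b_-,b_+]$ when $T\ne U$, and $\rho=0$ otherwise. Let $\mathbb Q$ be the law of $\xi$ with density $\rho/D$. We have

$$\mathrm{KL}(\mathbb Q\Vert\mu^n)\le\ln\frac{b_+}D,\qquad \mathbb E[G_T-G_U]=D\,\mathbb E_{\mathbb Q}\left[\frac{G_T(\xi)-G_U(\xi)}\rho\right].\tag{6}$$

*Coupling.* Let $\nu_t$ be the law of $\xi_t$ given $\xi_{<t}$ under $\mathbb Q$. For $t=1,\dots,n$, draw $(\xi_t,\xi_t')$ from the coupling of $\nu_t$ and $\mu$ in (a). We keep the notation $\mathbb E_{\mathbb Q}$ for this joint law. Then $\xi\sim\mathbb Q$, and each $\xi_t'$ has law $\mu$ independently of all earlier pairs.

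The density $\rho/D$ is $\mathcal F_\tau$-measurable, so $\nu_t=\mu$ and $\xi_t'=\xi_t$ for $t>\tau$. Given $\xi_{\le t}$, the later coordinates of $\xi$ are independent of $\xi_t'$. The vector $\zeta=\xi-\mathbb E_{\mathbb Q}[\xi'\mid\xi]$ therefore has coordinates $\zeta_t=\xi_t-\mathbb E_{\mathbb Q}[\xi_t'\mid\xi_{\le t}]$, and it is $\mathcal F_\tau$-measurable. By (a), the chain rule for relative entropy and eq. 6,

$$\mathbb E_{\mathbb Q}\lVert\zeta\rVert^2\le2\alpha^2\ln(b_+/D).\tag{7}$$

Since $T$, $U$ and $\rho$ are functions of $\xi$,

$$\mathbb E_{\mathbb Q}\left[\frac{G_T(\xi)-G_U(\xi)}\rho\right]=\mathbb E_{\mathbb Q}\left[\frac{G_T(\xi')-G_U(\xi')}\rho\right]+\mathbb E_{\mathbb Q}\left[\frac{\langle a_{U,T},\zeta\rangle}\rho\right].\tag{8}$$

*The first term.* Consider a vehicle whose true prediction errors are $\xi'$. After observing $\xi_t'$, it draws a fictitious $\xi_t$ from the conditional law of the coupling, and it moves as $\pi$ would on $\xi$. This is a valid randomized policy, and it generates the joint law above.

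Compare two versions of it. One stops at $U$. The other continues from $U$ to $T$ with probability $b_-/\rho$, which is at most one and is known at $U$. Their rewards differ by $b_-$ times the first term on the right of eq. 8. Both have route risk at most $b_+$. By lemma 2, that term is at most $2V(b_+)/b_-\le2sb_+/b_-$.

*The second term.* Under $\mathbb Q$ we have $y_T\in(b_-,b_+]$, so lemma 2 gives $\lVert a_{U,T}\rVert\le sy_T/\beta$. The change of measure preserves conditional laws given $\mathcal F_\tau$, so $\mathbb E_{\mathbb Q}[y_T/\rho\mid\mathcal F_\tau]=1$. By eq. 7, the second term is at most

$$\frac s\beta\,\mathbb E_{\mathbb Q}\left[\frac{y_T}\rho\lVert\zeta\rVert\right]=\frac s\beta\,\mathbb E_{\mathbb Q}\lVert\zeta\rVert\le s\kappa\sqrt{\ln(b_+/D)}.$$

Substituting both bounds into eq. 6 proves the lemma. ∎

We now add up the stages.

**Lemma 4.** *Suppose that $V(b)F(b)\le\Lambda$ for all $b\in(0,1]$. Then every policy with $er(\pi)\le\delta$ satisfies*

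$$R(\pi)\le\Big(1+O\big(1/\ln(2+L)\big)\Big)\kappa\Lambda .$$

*Proof.* The hypothesis extends to $b>1$, where $V$ is constant and $F$ decreases. Let $K=H^{1/4}>e$ and $J=\lceil L\rceil+1$. For an offset $\chi\in[0,1)$, put $b_j=\delta K^{j+\chi}$. Let $T_j$ be the last node of the route with route risk at most $b_j$. Since $b_J\ge1$, we have $T_J=T$. For $0\le j<J$, define

$$d_j=\mathbb E\big[y_{T_{j+1}}\mathbf 1\{T_{j+1}\ne T_j\}\big]\big/\delta\ \le1 .$$

We first choose the offset. The indicator vanishes unless $b_j<y_T$. For the largest such $j$, the term inside the expectation is at most $y_T$. For each smaller $j$, it is at most $b_{j+1}$, and $b_{j+1}<y_T$. Hence

$$\sum_{j=0}^{J-1} y_{T_{j+1}}\mathbf 1\{T_{j+1}\ne T_j\}\le y_T+\sum_{j\in\mathbb Z}b_j\mathbf 1\{b_j<y_T\}.$$

The last sum has average $y_T/\ln K$ over $\chi$. We can therefore fix $\chi$ so that

$$\sum_jd_j\le1+1/\ln K\le2.\tag{9}$$

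The initial stage earns $\mathbb E[G_{T_0}]\le V(b_0)\le\Lambda K/\sqrt H$. For stage $j$, apply lemma 3 to the policy stopped at $T_{j+1}$, with $b_-=b_j$, $b_+=b_{j+1}$, $s=\Lambda/(\delta\psi(b_j))$ and $D=\delta d_j$. Since $\ln K\le H$,

$$\sqrt{\ln(b_{j+1}/D)}\le\psi(b_j)+\sqrt{\ln(1/d_j)}.$$

Using $\psi\ge\sqrt H$, we obtain

$$\mathbb E[G_{T_{j+1}}-G_{T_j}]\le\Lambda\left(\kappa d_j+\frac{2Kd_j+\kappa d_j\sqrt{\ln(1/d_j)}}{\sqrt H}\right).$$

Every $d\in[0,1]$ satisfies $d\sqrt{\ln(1/d)}\le d\sqrt{2\ln J}+1/J$. This is clear for $d\ge J^{-2}$, and otherwise the left side is at most $\sqrt d$. Summing the stages with eq. 9 gives

$$R(\pi)\le\Lambda\left(\kappa+\frac\kappa{\ln K}+\frac{5K+\kappa(2\sqrt{2\ln J}+1)}{\sqrt H}\right).$$

By the choices of $H$, $K$ and $J$, both corrections are $O(1/\ln(2+L))$. ∎

*Proof of Theorem 4.* We have $bF(b)\le\delta\sqrt{H+L}$ for $b\le1$. Integrating eq. 5 gives

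$$\mathbb E[B_l]=\frac{\delta_0}{\delta Z_m}\left(c_{l-1}F(c_{l-1})+\frac{\delta Z}m\right)\le\delta_0 .$$

An admissible policy has $er(\pi)\le\mathbb E[B_l]\le\delta_0\le\Delta(R(\pi))$, so each constraint is sound.

Let $W=\max_l\mathbb E[V(B_l)]$ be the best admissible reward. For $b\in(c_{l-1},c_l]$,

$$W\ge V(b)\,\mathbb P[B_l\ge b]=\frac{\delta_0}{\delta Z_m}V(b)F(b).$$

Every feasible policy has risk at most $\delta$. Lemma 4 with $\Lambda=(\delta/\delta_0)Z_mW$ therefore gives the stated bound on $\mathrm{OPT}$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Since $H=o(L)$, we have $Z_m=(1+o(1))\sqrt L\,(2L/(3m)+1)$ uniformly in $m$. Theorem 4 then gives the upper bound of theorem 1.

For theorem 2, use a threshold that equals $1$ with probability $\delta_0$ and $0$ otherwise. This constraint is sound and earns at least $\delta_0V(1)\ge\delta_0\mathrm{OPT}$, whatever the prior mean. ∎

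### 7.3 Outcomes Chosen by Quadrature

To obtain a finite search tree, Ayton and Williams replace each predictive distribution by a Gauss-Hermite rule. This replaces $\mu$ by a symmetric law on finitely many points. For every degree of at least two, that law has variance one and fourth moment at most three. The proof above needs only new constants in (a) and (b).

For (b), the sum $S=\langle a,\xi\rangle$ has $\mathbb E[S^4]\le3\lVert a\rVert^4$. Hölder's inequality gives $\mathbb E|S|\ge\lVert a\rVert/\sqrt3$, so we may take $\beta=1/(2\sqrt3)$.

For (a), we follow Marton (1996). Let $\alpha$ be the diameter of the support, let $g=d\nu/d\mu$, and use the maximal coupling. Then $|Y-\mathbb E[Y'\mid Y]|\le\alpha(1-1/g(Y))^+$. The function $g\ln g-g+1$ is nonnegative, and it is at least $(g-1)^2/(2g)$ when $g\ge1$. Therefore

$$\int\big((1-1/g)^+\big)^2d\nu\le2\,\mathrm{KL}(\nu\Vert\mu),$$

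which proves (a).

In the discretized problem, the same constraints thus have price $O\big((\delta/\delta_0)\sqrt{1+L}\,(1+L/m)\big)$, with a constant that depends only on the degree. For $m=1$ the planner draws $B_1$ and runs the forward search VulcanFS once, testing $y_T\le B_1$ at each completed history. Its worst case running time is that of VulcanFS.

## 8. Conclusions

We have found the asymptotically exact price of enforcing a chance constraint one history at a time, for GP exploration with known risks, a nonnegative prior mean and a stop action. For a small constant risk bound it is $(4\sqrt\pi/3+o(1))\ln^{3/2}(1/\delta)$. A factor of order $\ln(1/\delta)$ comes from not knowing which level of risk is useful, and trying several constraints removes it. The remaining factor $2\sqrt{\pi\ln(1/\delta)}$ comes from not knowing which samples justify the risk, and no finite list of constraints removes it.

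A risk bounding function costs a further factor $\sup\Delta/\Delta(0)$. For functions that vanish at the origin, such as the one in the GP experiment of Ayton and Williams, no sound local constraint guarantees any fixed fraction of the optimum. These are worst case statements over route trees, and they are consistent with small losses on particular benchmarks. A better guarantee requires either a narrower class of problems or a constraint with information about the routes that were not taken.
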